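# Worst-Case Travel Time of the Generalized Multi-Speed Dubins Motion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how much travel time can be lost by using the Generalized Multi-Speed Dubins Motion Model (GMDM) of Wilson, Gupta and Wettergren in an obstacle-free plane. GMDM joins two poses by three segments, each with its own constant speed and turning rate. Its near time-optimality has so far been supported by simulations.

Let $\mu=v_{\min}/v_{\max}\in(0,1)$. It is proved that the worst-case ratio of the two-speed GMDM travel time to the minimum time is exactly $2-\mu$. For positions more than $4v_{\max}/\omega_{\max}$ apart, the worst-case delay is exactly $2(1-\mu)/\omega_{\max}$, and additional speeds or turning rates do not reduce it. With unrestricted inputs on the three segments, the worst-case ratio is at least $1+(1-\mu)/\pi$, with equality for all sufficiently small $\mu$. For the other values of $\mu$, the matching upper bound is proved except for nearby poses whose optimal paths are of one specific type.

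## I. Introduction

The paper establishes tight performance guarantees for GMDM [1]. The method is to convert a time-optimal path into a three-segment path while accounting for the added time. Explicit goal poses then give lower bounds.

### A. Literature Review

Dubins [2] proved that a shortest curve of curvature at most $1/r$ between two poses is of type CSC or CCC, possibly degenerate. Here C is a left (L) or right (R) arc of radius $r$, and S is a straight segment. Wolek et al. [3] characterized the extremals of the variable-speed vehicle and gave a finite set of candidates, which they solved numerically. Furtuna and Balkcom [4] studied the extremals of a wider class of planar vehicles.

Wilson et al. [1] developed GMDM as a closed-form alternative, proved its full reachability, and evaluated it by Monte Carlo simulations. The model has also been used for time-risk planning [5]. Pinsky et al. [6], who considered a lateral acceleration limit, noted that such multi-radius approximations come without quality guarantees.

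The closest worst-case analysis is by Kim and Cheong [7], who compared the Dubins length with the Euclidean distance. Kumar et al. [8] showed that penalizing turns can lead to optimal paths with five segments. Bakolas and Tsiotras [9] treated unequal left and right radii. Patsko and Fedotov described the reachable set of the Dubins car [10] and reduced asymmetric turning constraints to symmetric ones [11].

### B. Motivation

The minimum-speed Dubins path belongs to GMDM, and no admissible path is shorter. This gives an elementary worst-case factor of $1/\mu$, which is unbounded as $\mu\to0$. Yet a wide speed range is the main reason to use a multi-speed model.

Furthermore, the simulations in [1] show little gain from a third or fourth speed. It is therefore natural to ask how much time is lost by using few speeds, and how much is lost by using only three segments.

### C. Contributions

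- Two-speed model
  - The exact worst-case ratio $2-\mu$ for every $\mu\in(0,1)$.
  - The exact worst-case delay for distant poses, which is the same for two speeds as for unrestricted inputs.
- Models with more inputs
  - Lower bounds on the ratio for every number of speeds.
  - The exact ratio $1+(1-\mu)/\pi$ of the unrestricted model for sufficiently small $\mu$.
  - The same upper bound for every $\mu$ whenever some optimal path is not a hairpin (Definition III.1).

### D. Organization

Section II states the problem. Section III develops the path constructions, and Section IV gives the worst-case results. Sections V and VI discuss their meaning and use, and Section VII concludes. The proofs are in Appendices A–C.

## II. Problem Description

Choose units such that $v_{\max}=\omega_{\max}=1$, and let $\varepsilon\triangleq1-\mu$. With position $z\in\mathbb C$, the vehicle obeys

$$\dot z=ve^{i\theta},\qquad \dot\theta=\omega,\qquad v\in[\mu,1],\quad|\omega|\le1,$$

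where the controls are measurable. There are no obstacles. The speeds $1$ and $\mu$ are called *fast* and *slow*. Let $T^*$ denote the minimum time between two given poses.

**Definition II.1 (GMDM [1]).** A GMDM path has three constant-input segments, possibly of zero duration, and is of type LSL, LSR, RSL, RSR, LRL or RLR. Each turn angle is less than $2\pi$. For $k\ge2$, GMDM-$k$ restricts the inputs to $|\omega|\in\{0,1\}$ and to $k$ uniformly spaced speeds from $\mu$ to $1$.

Let $T_G$ and $T_k$ be the infimal travel times of GMDM and GMDM-$k$, respectively. Then $T^*\le T_G\le T_k\le T_2$.

**Definition II.2 (Worst-case ratios).** Let $\rho_G\triangleq\sup T_G/T^*$ and $\rho_k\triangleq\sup T_k/T^*$, where the suprema are over all pairs of distinct poses.

All these times are invariant under rotations and reflections. They are also invariant under running the history $(v(t),\theta(t))$ backwards, which keeps the displacement and exchanges the end headings. Unless stated otherwise, constructed paths turn at $|\omega|=1$, so that radius equals speed, and have fast straight segments. A full circle in a constructed path can be deleted.

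## III. Path Constructions

### A. Structure of Optimal Paths

The extremal structure below is due to Wolek et al. [3]. The restrictions on angles follow by rearranging paths, a familiar device for Dubins-type problems (cf. [8], [10]). A proof is included for completeness.

**Proposition III.1 (Optimal paths).** *A time-optimal path exists. Every such path turns only at $|\omega|=1$ and has one of the following types.*

*(a) A single turn through at most $2\pi$, with some speed profile.*

*(b) A turn, a straight segment of length $\ell\ge0$ at a heading $\psi$, and a turn. Both angles lie in $[0,2\pi)$, and their sum is at most $2\pi$ if the turns have the same direction. For this type, set $\gamma\triangleq\pi/2$.*

*(c) Two or three alternating turns with headings in $[\psi+\pi/2-\gamma,\ \psi+3\pi/2+\gamma]$, where $0\le\gamma<\pi/2$. The turning direction reverses only at the ends of this interval. If there are three turns, the outer angles sum to at most $\pi+2\gamma$.*

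*In (b) and (c), the vehicle is fast where $\cos(\theta-\psi)>0$ and slow where $\cos(\theta-\psi)<0$.*

*Proof.* See Appendix A1. ∎

### B. Replacement of a Turn

In types (b) and (c), measure the heading along a turn from its junction with the adjacent segment. The fast headings then form the set $A\triangleq[0,\gamma]\cup[\pi+\gamma,\pi+2\gamma]$. A turn of angle $\alpha\le\pi+2\gamma$ has displacement $\mu E(\alpha)+\varepsilon F(\alpha)$, where

$$E(\alpha)\triangleq\int_0^\alpha e^{i\theta}d\theta=i(1-e^{i\alpha}),\qquad F(\alpha)\triangleq\int_{[0,\alpha]\cap A}e^{i\theta}d\theta .$$

For $\alpha\le\pi+\gamma$ we have $F(\alpha)=E(\min(\alpha,\gamma))$. For $0\le w\le\gamma$,

$$F(\pi+\gamma+w)=2\sin\gamma-\sin(\gamma+w)+i\big(1-2\cos\gamma+\cos(\gamma+w)\big).\tag{1}$$

Thus $\operatorname{Re}F\ge0$ and $\operatorname{Im}F\le1$, and $\operatorname{Im}F$ is nonincreasing on $[\gamma,\pi+2\gamma]$. Also, $\operatorname{Im}F(\alpha)\ge0$ if $\alpha\le\pi+\gamma$ or $\gamma=\pi/2$.

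**Proposition III.2 (Turn replacement).**

1. *If $\alpha\le\pi$, then $F(\alpha)=a(\alpha)E(\alpha)+\sigma(\alpha)$ with $a\in[0,1]$ and $0\le\sigma\le\alpha/\pi$. Moreover, $(a,\sigma)=(1,0)$ if $\alpha\le\gamma$, and $a\ge1/2$ if $\gamma=\pi/2$.*
2. *If $\alpha>\pi$, then $\operatorname{Re}F(\alpha)\le\alpha/\pi$.*

*Proof.* See Appendix A2. ∎

Part 1 replaces a turn by one arc of radius $\mu+\varepsilon a$ and a straight segment of length $\varepsilon\sigma$ at the junction.

**Definition III.1 (Hairpin).** A hairpin is a path of type (c) whose largest turn angle $\alpha$ satisfies $\operatorname{Im}F(\alpha)<0$.

By (1), a three-turn path with $\gamma>0$ is a hairpin. A three-turn path with $\gamma=0$ is slow throughout and already belongs to GMDM-2.

### C. Reduction to Three Segments

**Proposition III.3 (Opposite turns).** *Let an optimal path of type (b) or (c) have exactly two turns, of opposite directions and angles $\alpha\ge\beta$, and a straight segment of length $\ell\ge0$. Let $Z\triangleq\ell+\varepsilon(F(\alpha)+F(\beta))$.*

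1. *If $\operatorname{Im}Z\ge0$, then $T_2\le\alpha+\beta+|Z|$.*

*If $\alpha\ge\gamma$ and $\operatorname{Im}F(\alpha)\ge0$, then the following also hold.*

2. *If $\beta\ge\gamma$, then $T_2\le T^*+\varepsilon\operatorname{Re}(F(\alpha)+F(\beta))$.*
3. *If $\beta\le\pi$, then $T_G\le T^*+\varepsilon(\operatorname{Re}F(\alpha)+\sigma(\beta))$. If $\beta\le\gamma$, this bound holds for $T_2$ as well.*

*Proof.* See Appendix A3. ∎

The next result uses a change of coordinates similar in spirit to [11].

**Proposition III.4 (Fixed left and right radii).** *Let $r_L,r_R\in\{\mu,1\}$. Suppose that two poses are joined by finitely many left arcs of radius $r_L$, right arcs of radius $r_R$, and straight segments. If the turn angles sum to $K$ and the straight lengths sum to $\ell$, then*

$$T_2\le K+\frac{2\ell}{r_L+r_R}.$$

*Proof.* See Appendix A4. ∎

## IV. Worst-Case Analysis

**Theorem 1 (Two-Speed Guarantee).** *For every $\mu\in(0,1)$ and every pair of poses, $T_2\le(2-\mu)T^*$.*

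*Proof.* See Appendix B. ∎

**Theorem 2 (Lower Bounds).**

1. *For every $k\ge2$, $\rho_k\ge1+\varepsilon/(k-1)$.*
2. *Let the goal lie a distance $d\ge2\varepsilon$ directly behind the start, with the same heading. Then $T_G=T_k=2\pi+d$, while $T^*\le2\pi+d-2\varepsilon$. In particular, $\rho_k\ge\rho_G\ge1+\varepsilon/\pi$.*

*Proof.* See Appendix C1. ∎

**Corollary IV.1.** *$\rho_2=2-\mu$.*

*Proof.* Combine Theorem 1 with part 1 of Theorem 2 for $k=2$. ∎

**Theorem 3 (Distant Poses).** *Fix $d>4$ and $k\ge2$. Over all pairs of poses whose positions are a distance $d$ apart,*

$$\max(T_k-T^*)=\max(T_G-T^*)=2\varepsilon .$$

*Proof.* See Appendix C2. ∎

**Theorem 4 (Unrestricted Inputs).**

1. *For every $\mu\in(0,1)$, if some optimal path is not a hairpin, then $T_G\le(1+\varepsilon/\pi)T^*$. This covers all pairs of positions more than $4$ apart.*
2. *There exists $\mu_0>0$ such that $\rho_G=1+\varepsilon/\pi$ for all $\mu\in(0,\mu_0]$.*

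*Proof.* See Appendix C3. ∎

**Remark IV.1.** The value of $\mu_0$ is not computed. For $\mu>\mu_0$, the factor $1+\varepsilon/\pi$ is not proved for poses whose optimal paths are all hairpins. Theorem 1 does cover those poses.

## V. Results and Discussion

Table I evaluates the formulas for the three minimum speeds simulated in [1], where $v_{\max}=1$ m/s and $\omega_{\max}=1$ rad/s.

**Table I: Worst-case performance.**

| $\mu$ | Elementary bound $1/\mu$ | Exact $\rho_2$ | Lower bound on $\rho_G$ | Exact delay for $d>4$ m |
|---|---|---|---|---|
| 0.1 | 10 | 1.9 | 1.286 | 1.8 s |
| 0.3 | 3.33 | 1.7 | 1.222 | 1.4 s |
| 0.5 | 2 | 1.5 | 1.159 | 1.0 s |

The two lower bounds have different causes. The ratio $2-\mu$ is approached on very short arcs whose radius is slightly below the fast turning radius. This loss comes from discretizing the speed.

The ratio $1+\varepsilon/\pi$ comes from the three-segment format. For $\mu=0.3$, a goal 1.4 m behind the vehicle can be reached in 6.28 s by a single slow–fast–slow loop. Every GMDM path needs at least 7.68 s, which is also the time of the ordinary Dubins path.

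## VI. Practical Considerations

Theorem 1 gives the closed-form bracket $T_2/(2-\mu)\le T^*\le T_2$. Its lower end is an admissible heuristic for minimum-time search, even among obstacles. Applying the theorem to each leg also shows that the best GMDM-2 tour of the obstacle-free traveling salesman problem in [1] is within a factor $2-\mu$ of the optimal tour.

The constructions may move a path sideways. Hence, the upper bounds make no claim about collisions or about the time-risk cost.

## VII. Conclusions and Future Work

In an obstacle-free plane, two-speed GMDM has worst-case ratio exactly $2-\mu$. For distant poses, it already has the smallest worst-case delay that any GMDM inputs allow. For sufficiently small $\mu$, unrestricted inputs lower the ratio to exactly $1+(1-\mu)/\pi$. Future work includes deciding whether this last formula holds for every $\mu$, and finding $\rho_k$ for $k\ge3$.

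## Appendix

### A. Proofs of the Path Constructions

#### 1) Proof of Proposition III.1

The control set is compact and convex, and the dynamics are bounded and linear in the controls. Thus, an optimal path exists by Filippov's theorem [12].

The maximum principle [12] gives a constant $p=|p|e^{i\psi}$ and a function $\lambda$, not both zero, with $\dot\lambda=v|p|\sin(\theta-\psi)$. The control maximizes $v|p|\cos(\theta-\psi)+\lambda\omega$, and the maximum is a constant $H\ge0$:

$$|\lambda|+|p|\max\{\cos(\theta-\psi),\ \mu\cos(\theta-\psi)\}=H.$$

Hence $\omega=\operatorname{sign}\lambda$ where $\lambda\ne0$, and the stated speed law holds if $p\neq0$. There are three cases.

- If $H>|p|$, which includes $p=0$, then $\lambda$ never vanishes. The path is a single turn.
- If $H=|p|$, then $\lambda=0$ exactly when $\theta\equiv\psi$ modulo $2\pi$. An excursion between two zeros is a full loop with displacement $2\varepsilon e^{i\psi}$, which a straight segment covers faster. Thus, the zeros form an interval or the empty set, and the path is turn–straight–turn or a single turn.
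- If $H<|p|$, put $\sin\gamma=H/|p|$. The heading is confined to the interval in (c). The function $\lambda$ vanishes exactly at the ends of this interval, and it changes sign there since $\sin(\theta-\psi)\neq0$.

Now consider a piece of the path whose end headings agree modulo $2\pi$. We may move it to another instant with that heading, or run its history backwards. Either operation gives another optimal path, which must have one of the above forms.

Suppose there are four or more alternating turns. Moving a short piece around the first reversal to just after the third creates a turn of angle less than $\pi$ between two reversals. This is impossible.

Suppose there are three turns and the outer angles sum to more than the middle angle. Then some heading is interior to both outer turns. Running the piece between these two instants backwards creates five alternating turns, which is impossible.

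Finally, suppose the path turns in one direction through more than $2\pi$. Running an interior piece of angle $2\pi$ backwards creates a heading change of $2\pi$ between two reversals. This is also impossible. ∎

#### 2) Proof of Proposition III.2

For $\alpha\le\gamma$, take $(a,\sigma)=(1,0)$. For $\gamma<\alpha\le\pi$, comparing imaginary and real parts gives $a=(1-\cos\gamma)/(1-\cos\alpha)$ and

$$0\le\sigma=\frac{2\sin\frac\gamma2\,\sin\frac{\alpha-\gamma}2}{\sin\frac\alpha2}\le\tan\frac\alpha4\le\frac\alpha\pi .$$

The last step uses convexity. This proves part 1.

For $\pi<\alpha\le\pi+\gamma$, we have $\operatorname{Re}F=\sin\gamma\le1$. The real part of (1) is convex in $w$, so it remains to check $w=\gamma$. There,

$$2\sin\gamma\,(1-\cos\gamma)\le4\gamma/\pi\le1+2\gamma/\pi.\qquad∎$$

#### 3) Proof of Proposition III.3

By symmetry, let the heading fall from $\alpha$ to $0$ and then rise to $\beta$. For radii $r_1,r_3,r_4$ to be chosen, write the displacement as $r_1E(\alpha)+r_3E(\beta)+W$, with $W=X+iY$. Define

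$$V(h)\triangleq W+\int_0^hc(\theta)e^{i\theta}d\theta,\qquad c(\theta)\triangleq\begin{cases}r_1+r_3,&\theta\le\beta,\\ r_1-r_4,&\theta>\beta.\end{cases}\tag{2}$$

Consider a CSC path that turns from $\alpha$ to $h\in[0,\alpha]$ with radius $r_1$, goes straight for a length $s$, and turns to $\beta$. Its last radius is $r_3$ if $h\le\beta$ and $r_4$ otherwise. This path reaches the goal exactly when $V(h)=se^{ih}$, and its duration is

$$\alpha+\beta-2\min(h,\beta)+s.\tag{3}$$

Write $e^{-ih}V(h)=s(h)+in(h)$, so that $n'=-s$. Suppose that $X,Y\ge0$ and that $n(h_0)\le0$ for some $h_0\in[0,\alpha]$. Since $n(0)=Y$, the function $n$ has a first zero $h\le h_0$. At that zero $s(h)\ge0$, so the CSC path exists.

*Part 1.* Take all radii equal to $\mu$, so that $W=Z$, and let $h_0=\min(\alpha,\pi)$. If $\alpha\le\pi$, then $V(\alpha)$ is a nonnegative combination of directions in $[0,\alpha]$. If $\alpha>\pi$, then $\operatorname{Im}V(\pi)\ge0$. In both cases $n(h_0)\le0$. Since $s=|V(h)|\le|Z|+2\min(h,\beta)$, the claim follows from (3).

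*Parts 2 and 3.* Take $r_1=\mu$ and $r_4=1$.

- For part 2, take $r_3=\mu$, so that $W=Z$.
- For part 3, take $r_3=\mu+\varepsilon a(\beta)$, so that $W=\ell+\varepsilon(F(\alpha)+\sigma(\beta))$.

In both cases $X,Y\ge0$ and $Y+r_1+r_3\le2$.

On $[0,\gamma]$ we have $c\ge-\varepsilon$, and $\varepsilon F(\alpha)$ contains the term $\varepsilon E(\gamma)$. Thus, $V(\gamma)$ is a nonnegative combination of directions in $A$. Since $\sin(\theta-\gamma)\le0$ on $A$, we may take $h_0=\gamma\le\pi/2$.

If $h>\beta$, then $\beta<\gamma$. This occurs only in part 3, where $Y+c=Y-\varepsilon\le0$ on $(\beta,h]$. Therefore, in all cases,

$$s=X\cos h+\int_0^h(Y+c(\theta))\cos(h-\theta)\,d\theta\le X+2\min(h,\beta).$$

By (3), the duration is at most $\alpha+\beta+X$, as claimed. In part 3 with $\beta\le\gamma$ we have $r_3=1$, so only the two extreme speeds are used. ∎

#### 4) Proof of Proposition III.4

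Let $\bar r=(r_L+r_R)/2$, $b=(r_L-r_R)/2$ and $\zeta=z+ibe^{i\theta}$. Then $\dot\zeta=(v-b\omega)e^{i\theta}$, so $\zeta$ moves at speed $\bar r$ on every arc. It traces a curve of curvature at most $1/\bar r$ and length $\bar rK+\ell$.

By Dubins' theorem [2], some CSC or CCC curve of radius $\bar r$ has the same end poses and no greater length. Mapping it back to $z$ gives a GMDM-2 path. Along this path $|\dot\zeta|\ge\bar r$, so its duration is at most $K+\ell/\bar r$. ∎

### B. Proof of Theorem 1

For $0<g\le\pi/2$, put $\eta\triangleq\pi/2-g$ and $\tau\triangleq\tan(g/2)$. Note that $1-\cos g=\tau\sin g$ and $4\tau\le8g/\pi\le3g$.

Suppose the headings of a path cover $[\eta,2\pi-\eta]$, and call $(-\eta,\eta)$ the *gap*. Any vector $W$ can be added to the displacement by inserting straight segments of total length

$$N_g(W)\triangleq\max\{|W|,\ \operatorname{Re}W/\sin g\}.\tag{4}$$

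If $W$ points outside the gap, use one segment parallel to $W$. Otherwise, use two segments at headings $\pm\eta$, whose lengths sum to $\operatorname{Re}W/\sin g$.

#### 1) Paths that are not hairpins

First, let the optimal path turn only left, through a total angle $K\le2\pi$, with straight length $\ell$. Its displacement is that of the slow arc plus a vector $Z$ with $|Z|\le\ell+\varepsilon K$. If $Z$ is zero or points along an attained heading, one straight segment gives $T_2\le K+|Z|\le(1+\varepsilon)T^*$.

Otherwise $K=\pi+2g$ with $0<g<\pi/2$. After a rotation, the headings cover $[\eta,2\pi-\eta]$ and $Z$ points into the gap. Since $\operatorname{Re}Z\le\ell\sin g+2\varepsilon(1-\cos g)$, we get $N_g(Z)\le\ell+2\varepsilon\tau$. Proposition III.4 with $(r_L,r_R)=(\mu,1)$ gives

$$T_2\le K+\frac{2\ell}{1+\mu}+4\varepsilon\tau\le(1+\varepsilon)(K+\ell),$$

because $2/(1+\mu)\le2-\mu$ and $4\tau\le K$.

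Next, let the path have two opposite turns and not be a hairpin. Then $\operatorname{Im}F(\alpha)\ge0$, and hence $\operatorname{Im}F(\beta)\ge0$. Part 1 of Proposition III.3 applies, with $|Z|\le\ell+\varepsilon(\alpha+\beta)$, and gives the claim.

A three-turn path that is not a hairpin already belongs to GMDM-2.

#### 2) Three estimates for hairpins

The longest turn of a hairpin has angle $\pi+2g$, where $2g=\gamma+w$ and $0<w\le\gamma$. Its fast part has angle $2g$. Choose coordinates in which it is a left turn from $\eta$ to $2\pi-\eta$.

It is preceded and followed by right turns of angles $\phi_1,\phi_3\ge0$, one of which may be absent. Since $\phi\triangleq\phi_1+\phi_3\le\pi+2g$, these outer turns sweep non-overlapping parts of $[\eta,2\pi-\eta]$. Put

$$\chi\triangleq\max(\phi-g,0),\qquad\xi\triangleq\min(\chi,2),\qquad\Delta\triangleq T_2-T^*.$$

We show that

$$\Delta\le\varepsilon\max\{\min(4g,4)+2\xi,\ \ 4\tau+\xi^2/\sin g\}.\tag{5}$$

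We also show that, if $\sin g\le0.78$, then either $\Delta\le4\varepsilon g$ or both of the following hold:

$$\Delta\le4\varepsilon\tau/\mu,\tag{6}$$

$$\Delta\le2\varepsilon g+\frac{8\mu\cos g}{\sin((\chi-g)/2)}\quad\text{whenever }\chi>g.\tag{7}$$

*Proof of (5).* Make the long turn slow and the outer turns fast. The missing displacement is

$$W=\varepsilon\int_{\text{fast part of long turn}}e^{i\theta}d\theta\;-\;\varepsilon\int_{\text{slow parts of outer turns}}e^{i\theta}d\theta .$$

Each outer turn is fast within an angle $\gamma\ge g$ of its junction. Thus, the slow parts have total angle at most $\chi$. The integral of $e^{i\theta}$ over any subset of the circle has modulus at most $2$, so $|W|\le\varepsilon(\min(2g,2)+\xi)$.

An outer turn enters the region $\cos\theta<0$ by an angle of at most $\max(\phi_i-g,0)$. Hence, the integral of $-\cos\theta$ over the slow parts is at most $\min(\chi^2/2,2)=\xi^2/2$. This gives $\operatorname{Re}W\le\varepsilon(2\tau\sin g+\xi^2/2)$.

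Proposition III.4 with $(r_L,r_R)=(\mu,1)$ yields $\Delta\le2N_g(W)$, which implies (5).

*Proof of (6).* Make every turn slow. The missing displacement $Z$ is $\varepsilon$ times the integral of $e^{i\theta}$ over all fast parts. Therefore, $|Z|\le4\varepsilon g$ and $\operatorname{Re}Z\le4\varepsilon\tau\sin g$.

If there are three turns, then $\gamma=g$, $\operatorname{Re}Z\ge0$, and the long turn contributes the real number $2\varepsilon(1-\cos g)$. Also, $|\operatorname{Im}Z|\le\varepsilon\sin g\le2\varepsilon\tau$. Since $\sin g\le0.78$,

$$|Z|^2\le\varepsilon^2\tau^2(16\sin^2g+4)\le16\varepsilon^2\tau^2 .$$

If there are two turns, use the coordinates of Appendix A3 for the moment, in which $\psi=\gamma-\pi/2$. If $\operatorname{Im}Z\ge0$, part 1 of Proposition III.3 gives $\Delta\le4\varepsilon g$, which is the first alternative. So assume $\operatorname{Im}Z<0$.

Pair each fast heading beyond $\pi+\gamma$ with its mirror image about $\psi$, which lies in $[0,\gamma]$. This shows that $\arg Z\in[\psi,\gamma]$, and hence that $\arg Z\in[\psi,0)$. In these coordinates the gap is $(\alpha-2\pi,0)$, which contains $[\psi,0)$. Thus, $Z$ points into the gap.

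Return to the original coordinates. In both cases $N_g(Z)\le4\varepsilon\tau$, and Proposition III.4 with $r_L=r_R=\mu$ gives (6).

*Proof of (7).* Replace the whole path by one slow right turn from $\eta+\phi_1$ to $-\eta-\phi_3$. Its angle is $T^*-4g=\pi+2g'$, where $g'\triangleq(\chi-g)/2\in(0,\pi/2]$. The missing displacement is $Z-4\mu\cos g$.

The vector $Z$ can be supplied by straight segments of total length at most $3\varepsilon g$:

- With two turns, $Z$ points into the old gap, which the new turn sweeps, and $|Z|\le4\varepsilon\tau\le3\varepsilon g$.
- With three turns, the long turn contributes $2\varepsilon(1-\cos g)\le\varepsilon g$ at heading $0$. The fast arcs of the outer turns contribute chords of total length at most $2\varepsilon g$, at headings that the new turn sweeps.

By (4), applied after a rotation, the vector $-4\mu\cos g$ needs a length of at most $4\mu\cos g/\sin g'$. Proposition III.4 with $(r_L,r_R)=(1,\mu)$ gives

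$$\Delta\le-4g+6\varepsilon g+8\mu\cos g/\sin g',$$

which implies (7).

#### 3) Combining the estimates

Suppose, for a contradiction, that $\Delta>\varepsilon T^*$. If $\chi=0$, both terms in the maximum in (5) are at most $\pi+2g\le T^*$. Hence $\chi>0$, and $T^*=P+3g$ with $P\triangleq\pi+\chi$.

The first term in (5) is at most $(3g+1)+(\chi+2)<T^*$. So the second term exceeds $T^*$. Since $4\tau\le3g$, this gives

$$\sin g<\frac{\xi^2}{P}\le\frac{2\xi}{\pi+2}<0.39\,\xi\le0.78.\tag{8}$$

By concavity of the sine and $\sin0.9>0.78$, we obtain $g\le0.45\,\xi$. Hence $g'\ge0.275\,\xi$. Since $\sin0.55>1/2$, concavity also gives $\sin g'\ge\xi/4$.

As $4g<T^*$, the alternative $\Delta\le4\varepsilon g$ is excluded, so (6) and (7) hold. From (6) we get $\mu T^*<4\tau$, and thus

$$\frac\mu\varepsilon<\frac{4\tau}{T^*-4\tau}\le\frac{4\tau}{P}.$$

Using $2\tau\cos g\le\sin g$ and (8),

$$\frac{8\mu\cos g}{\varepsilon\sin g'}<\frac{16\sin g}{P\sin g'}<\frac{64\,\xi}{P^2}<P.$$

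The last step follows from the AM–GM inequality, since $P^3\ge(\pi+\xi)^3\ge27\pi^2\xi/4>64\,\xi$. Now (7) gives $\Delta\le\varepsilon(2g+P)\le\varepsilon T^*$, a contradiction. ∎

### C. Proofs of the Remaining Worst-Case Results

#### 1) Proof of Theorem 2

*Part 1.* Let $v'<v''$ be consecutive speeds of GMDM-$k$, and fix $u\in(v',v'')$. Take start heading $0$, a small goal heading $\alpha>0$, and displacement $uE(\alpha)$. Then $T^*=\alpha$.

Consider a GMDM-$k$ path to this goal. We may assume that its duration is at most $2\alpha<\pi$, since otherwise its ratio exceeds $2$. Its headings then lie in an interval shorter than $\pi$.

Let $m$ be the distribution of the path's length over headings, minus the measure $u\,d\theta$ on $[0,\alpha]$. Then $\int e^{i\theta}dm=0$. In particular, $m$ cannot be both nonnegative and nonzero.

We claim that no left turn of positive angle has radius greater than $u$.

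- In types LSR, RSL and RLR, such a turn sweeps all of $[0,\alpha]$. This would make $m$ nonnegative and nonzero.
- In types LSL and LRL, we may assume by symmetry that it is the last turn, from some heading $h$ to $\alpha$. Then $m\ge0$ on $[h,\infty)$, with positive density on $(h,\alpha)$. Below $h$ only the first turn contributes length, so $m$ has one sign there, and that sign must be negative. But then $\int\sin(\theta-h)\,dm>0$, a contradiction.

Thus, the vehicle has speed at most $v'$ for a time of at least $\alpha$. The path length is at least $2u\sin(\alpha/2)$, so the duration is at least $2u\sin(\alpha/2)+(1-v')\alpha$. Letting $\alpha\to0$ and then $u\to v''$ gives $\rho_k\ge1+v''-v'$.

*Part 2.* The end headings are $0$ and the displacement is $-d$. Make one full left loop that is fast exactly on $[\pi/2,3\pi/2]$, and insert a straight segment of length $d-2\varepsilon$ at heading $\pi$. This path has duration $2\pi+d-2\varepsilon$. The fast LSL path has duration $2\pi+d$.

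It remains to show that no GMDM path is faster than $2\pi+d$. By reflection, assume that the first turn is left. A turn of radius $r_i$ and angle $\phi_i$ takes time at least $\max(1,r_i)\phi_i$.

For LSL and LSR with straight length $s$, respectively,

$$-d=(r_1\mp r_3)E(\phi_1)+se^{i\phi_1}.$$

Subtracting $i(r_1\mp r_3)$ and taking moduli gives $s=d$. For LSL, the angles must sum to $2\pi$. For LSR, we have $\phi_1=\phi_3>0$, and the imaginary part of the equation forces $\phi_1>\pi$. Both types therefore take at least $2\pi+d$.

For LRL, let $q_1=r_1+r_2$ and $q_3=r_2+r_3$. Then

$$-d=q_1E(\phi_1)-q_3E(\phi_1-\phi_2),\qquad\phi_1-\phi_2+\phi_3\in\{0,2\pi\}.$$

If the net turn is $0$, the right side is a nonnegative combination of the directions $\phi_1/2$ and $-\phi_3/2$. These span an angle $\phi_2/2<\pi$ containing direction $0$, so the combination cannot equal $-d$.

Hence the net turn is $2\pi$, which forces $\phi_1,\phi_3>\phi_2$. Subtracting $i(q_1-q_3)$ and taking moduli gives

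$$d=2\sqrt{q_1q_3}\,\sin(\phi_2/2)\le\tfrac12(r_1+2r_2+r_3)\phi_2 .$$

The duration is therefore at least

$$2\pi+\phi_2\Big(2+\sum_i\max(r_i-1,0)\Big)\ge2\pi+d.$$

Taking $d=2\varepsilon$ gives the bound on $\rho_G$. ∎

#### 2) Proof of Theorem 3

By Theorem 2, it suffices to show that $T_2\le T^*+2\varepsilon$. A turn through at most $2\pi$ has displacement of modulus at most $2$. The same holds for the two outer turns of a three-turn path taken together, since they sweep non-overlapping headings. Thus, $d>4$ forces type (b). Let the turn angles be $\alpha\ge\beta$.

*Same direction.* Let the heading fall from $\alpha$ to $-\beta$, and make both turns slow. The missing displacement is $Z=\ell+\varepsilon(F(\alpha)+\overline{F(\beta)})$. Both $F(\alpha)$ and $F(\beta)$ lie in the first quadrant, with arguments at most $\alpha$ and $\beta$, respectively. So $Z$ points along an attained heading. Since $\alpha+\beta\le2\pi$, we have $|Z|\le\ell+2\varepsilon$, and one straight segment proves the claim.

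*Opposite directions.* If $\alpha\le\pi/2$, the path already belongs to GMDM-2. Otherwise, part 3 of Proposition III.3 proves the claim when $\beta\le\pi/2$, because $\operatorname{Re}F\le2$. Part 2 proves it when $\pi/2<\beta\le\alpha\le3\pi/2$, because both real parts then equal $1$.

It remains to exclude $\alpha>3\pi/2$ with $\beta>\pi/2$. Use the coordinates of Appendix A3. For $u\in[0,\pi/2]$, consider the piece from heading $\pi+u$ on the first turn to heading $u$ on the second. Over this piece, $\int v\sin(\theta-u)\,dt$ is positive at $u=0$ and equals $2\mu-2-\ell<0$ at $u=\pi/2$. Hence, it vanishes at some intermediate $u$.

Applying $\theta\mapsto2u-\theta$ to that piece preserves its end poses and duration. The result is an optimal path with four alternating turns, contrary to Proposition III.1. ∎

#### 3) Proof of Theorem 4

*Part 1.* Appendix C2 shows that hairpins do not occur for $d>4$. A three-turn path that is not a hairpin belongs to GMDM. For the other paths, we show that the delay is at most $\varepsilon/\pi$ times the total turn angle.

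First consider types (b) and (c) with two turns $\alpha\ge\beta$. If $\alpha\le\pi$, replace both turns using part 1 of Proposition III.2. If $\alpha>\pi$ and the turns are opposite, combine Proposition III.2 with Proposition III.3, using its part 2 for $\beta>\pi$ and its part 3 for $\beta\le\pi$.

Suppose that $\alpha>\pi$ and the turns have the same direction. Then $\gamma=\pi/2$ and $\beta<\pi$. Let the heading fall from $\alpha$ to $-\beta$, and use radii $\mu$ and $\mu+\varepsilon a$, where $a=a(\beta)\ge1/2$. A straight segment of length $s$ at heading $h$ must satisfy

$$se^{ih}=W-\varepsilon aE(h),\qquad W=X+iY=\ell+\varepsilon(F(\alpha)+\sigma(\beta)).$$

The right side has the form (2) with $c=-\varepsilon a$. Here $X\ge\varepsilon$ and $0\le Y\le\varepsilon$, so $n(\pi/2)=\varepsilon a-X\le0$. As in Appendix A3, a solution with $s\ge0$ and $0\le h\le\pi/2$ exists. Subtracting $i\varepsilon ae^{ih}$ and taking moduli gives

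$$s^2=X^2+Y(Y-2\varepsilon a)\le X^2.$$

The total turn angle is unchanged, and the delay is at most $X-\ell\le\varepsilon(\alpha+\beta)/\pi$.

Now consider type (a), say a left turn of angle $K$. Over all speed profiles, the vectors $Z=\int(v-\mu)e^{i\theta}d\theta$ form a compact convex set containing $0$. It suffices to realize each boundary point by an LSL or SLS path with total angle $K$, radii in $[\mu,1]$, and straight length at most $\varepsilon K/\pi$. There are two reasons for this.

- Scaling the straight lengths and the differences $r_i-\mu$ by a common factor in $[0,1]$ scales $Z$ by that factor.
- An SLS path that uses both straight segments in (4) is a limit of RLR paths with the same end poses. Extend its left turn by $\delta$ at each end, and replace each straight segment by a fast right arc of angle $\delta$. The two arc lengths solve a nonsingular linear system and tend to the straight lengths as $\delta\to0$. The arcs are admissible for small $\delta$, since their radii tend to infinity.

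A boundary point has a supporting direction $\psi$, so its speed profile is fast exactly where $\cos(\theta-\psi)>0$. If $\psi$ is an attained heading, the same-direction constructions above apply with $\ell=0$; they did not use optimality. If the speed switches at most once, the path is already LSL.

Otherwise, the profile is fast–slow–fast, with $K=\pi+2g$. In the coordinates of Appendix B,

$$Z=2\varepsilon(e^{i\psi}-\cos g),\qquad|\psi|\le\min(g,\eta).$$

Then $\operatorname{Re}Z/\sin g\le2\varepsilon\tau\le\varepsilon K/\pi$. If $g\le\pi/4$, then $|Z|\le2\varepsilon\sin g\le\varepsilon(1+2g/\pi)$. If $g\ge\pi/4$, then

$$\Big|\frac Z{2\varepsilon}\Big|^2\le1+\sin^2\eta-\sin2\eta\le1-\frac{2\eta}\pi\le\Big(1-\frac\eta\pi\Big)^2=\Big(\frac K{2\pi}\Big)^2 .$$

The second inequality holds because its left side is convex on $[0,\pi/4]$ and the two sides agree at the ends. Thus $N_g(Z)\le\varepsilon K/\pi$, which completes part 1.

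*Part 2.* By part 1 and Theorem 2, only the upper bound for hairpins remains. Use the notation of Appendix B2.

The long turn contains a fast–slow–fast piece with angles $w,\pi,w$. Its displacement is $(2(1-\cos w)-2\mu)e^{i\psi}$. Put

$$s=2(1-\cos w)-2\mu(1+\cos w).$$

If $s\ge0$, an RSR path with slow turns and straight length $s$ replaces this piece in time $\pi-2w+s<\pi+2w$. Optimality therefore gives $s<0$, that is, $\tan^2(w/2)<\mu$.

The hairpin condition and (1) give $1-\cos\gamma<\cos\gamma-\cos(\gamma+w)\le w$. Since $g\le\gamma$, it follows that $g\to0$ uniformly over optimal hairpins as $\mu\to0$.

For all sufficiently small $g$, we claim that $\Delta\le1/2$. This is clear if $\Delta\le4\varepsilon g$. Otherwise (5)–(7) are all available.

- If $4\tau\le\mu/2$, then (6) gives the claim.
- If $\chi^2\le g/4$, then (5) gives $\Delta\le1/4+O(\sqrt g)$.
- Otherwise $\mu<8\tau$ and $\chi>\sqrt g/2>g$, so (7) gives $\Delta=O(\sqrt g)$.

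The implied constants are absolute, which proves the claim. Finally, $T^*>\pi$, so $\Delta\le1/2\le\varepsilon T^*/\pi$ for all sufficiently small $\mu$. ∎
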